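\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\id}{\mathbf{1}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{Entry of Independent Market Makers Can Widen the Inside Spread}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Investors trade at the best quote, so additional market makers are expected to lower their costs. This paper shows that the opposite can hold when dealers use independent Boltzmann Q-learning. On a fine price grid, we determine the expected best quote at every symmetric fixed point, uniformly in the number of dealers $N$. At a small temperature $\lambda$, it is asymptotic to $\frac{N^2}{N-1}\lambda\log\frac1\lambda$ for fixed $N$ and peaks at $\frac12\lambda\log^2\frac1\lambda$. Duopoly is cheaper than every larger market up to $N=\lambda^{-1+o(1)}$. The harm from entry also occurs along the learning path, with no assumption of convergence. For a suitable temperature on a grid of $M$ spreads, two myopic learners almost surely end up charging at most about two ticks. Many such learners almost surely charge at least a constant times $\log M$ ticks on average.
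\\[2ex]
\noindent\textbf{Keywords:} Market making, entry, inside spread, independent reinforcement learning, logit equilibrium.
\\[2ex]
\noindent\textbf{JEL Classification:} C73, D43, G14, L13.
\end{abstract}

\section{Introduction}

In 2001, United States stock markets completed their move to decimal prices. Four years later, Regulation NMS protected the best displayed quotes against executions at worse prices. Both reforms draw on a familiar view of competition. If the price grid is fine and orders go to the best quote, then each additional dealer is one more chance of a better price.

Many quotes are now set by algorithms, which can learn supra-competitive prices without communication \citep{calvano2020,cont2024}. \citet{han2022} models dealers as independent Q-learners who select spreads by a Boltzmann rule with temperature $\lambda$. He keeps the grid fixed, lets the number of dealers $N$ grow with $\lambda\sim N^{-u}$, and studies the symmetric fixed point of the algorithm. An individual dealer's quote becomes uniform if $u<1$ and concentrates on the lowest spread if $u>1$.

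However, an investor pays the minimum of $N$ quotes, which we call the \emph{inside spread}. On a fixed grid, this minimum tends to the lowest spread in both of Han's regimes. The law of one quote therefore says little about trading costs. We ask a different question. Given the algorithm, its temperature and a fine grid, which number of dealers is best for investors?

Write $L=\log(1/\lambda)$ and $\ell=\log(1/(N\lambda))$. We obtain the following results.
\begin{enumerate}
\item Fixed points (Theorem \ref{Thm:Law}): If the tick is at most $\lambda$, then uniformly in $N\ge2$, as $\ell\to\infty$, the expected inside spread is asymptotic to
\[
\lambda N^2\Big(\frac{\ell}{N-1}-1+e^{-\ell/(N-1)}\Big).
\]
This is also an asymptotic lower bound for every tick size.
\item Entry (Corollary \ref{Cor:Entry}): Two dealers charge about $4\lambda L$, three charge $4.5\lambda L$, and the worst number charges $\frac12\lambda L^2$. The spread returns to the duopoly level only at $N=\lambda^{-1}e^{-(1+o(1))\sqrt{8L}}$.
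\item Learning (Theorems \ref{Thm:Two} and \ref{Thm:Many}): With many myopic dealers, the fixed-point spread bounds the long-run average spread from below, up to a small error. This holds almost surely and for all initial $Q$-values. With a tick of about $12\lambda L$, entry then multiplies the spread actually paid by a factor that is unbounded as $\lambda\to0$.
\end{enumerate}
The last effect occurs for $1<u\le7/6$, inside the regime that is fully competitive on a fixed grid.

The fixed points are logit equilibria \citep{mckelvey1995} of a Bertrand game. Quantal responses in such games are studied by \citet{anderson2002} and \citet{baye2004}. The closest result known to us is due to \citet{bayer2019}, who show that the average \emph{posted} price in a logit equilibrium can rise with the number of sellers. That does not decide the price paid, since the minimum is taken over more quotes. We know of no earlier proof that the paid price rises in this model, or of its sharp asymptotics. The economic mechanism is related to \citet{rosenthal1980}, where each seller's captive customers guarantee it a profit and entry raises prices. Our dealers have no captive customers, and exploration supplies the guarantee instead.

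Recent theory for other learning rules points toward competition. \citet{maiti2026} prove that total profit in any coarse correlated equilibrium of the Bertrand game decays exponentially in $N$, up to a term of the order of the tick. \citet{onger2026} obtain competitive quotes from market makers with no internal regret. \citet{xu2026} show that two memoryless $\varepsilon$-greedy Q-learners select the Nash price as exploration vanishes, and their analysis excludes the Boltzmann rule. For that rule, \citet{leslie2005} prove convergence of a variant of Q-learning in two-player zero-sum and partnership games. The contraction condition of \citet[Theorem 3.2]{han2022} fails at our temperatures. We bypass convergence by combining a monotonicity property of the game with the passivity of the learning rule. This way of pairing a game with a learning rule is due to \citet{fox2013}; see also \citet{gao2021}. Our game is monotone only after each payoff is divided by its spread, and only while no single dealer concentrates on the best quotes.

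Sections \ref{Sec:Market} and \ref{Sec:Q} set up the market and the algorithm. Section \ref{Sec:Fixed} treats fixed points and Section \ref{Sec:Path} treats the learning path. Section \ref{Sec:Dis} discusses limitations. All proofs are in the Appendix.

\section{Dealer market}\label{Sec:Market}

We use the one-sided market of \citet[Section 4.1]{han2022}, with no inventory penalty and with one order arriving in each period, as in his Tables 1 and 2. There are $N\ge2$ dealers. The available spreads are $p_j=j\delta$ for $j=1,\dots,M$, where $\delta=1/M$ is the tick. Set $p_0=0$. In period $t$, dealer $i$ selects an index $c_i(t)$. The investor pays the inside spread $s_t=\min_i p_{c_i(t)}$, and the dealers quoting $s_t$ share this revenue equally.

Suppose the dealers act independently and dealer $i$ selects $p_j$ with probability $x_{ij}$. It is convenient to replace a quote $p_j$ by a uniform point of the cell $(p_{j-1},p_j]$ and to give the order to the lowest point. This leaves expected shares unchanged. Let $G_i$ be the survival function of dealer $i$'s point. It is linear on each cell, and $G_i(p_j)=\sum_{k>j}x_{ik}$. The expected share of dealer $i$ when quoting $p_j$ is
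\begin{equation}\label{Eq:share}
\sigma_{ij}=\frac1\delta\int_{p_{j-1}}^{p_j}\prod_{k\ne i}G_k(p)\,dp ,
\end{equation}
and the expected reward is $p_j\sigma_{ij}$. With $\Gamma=\prod_iG_i$, the expected inside spread $S$ satisfies
\begin{equation}\label{Eq:S}
S=\delta\sum_{j=0}^{M-1}\Gamma(p_j)=\sum_{i,j}x_{ij}p_j\sigma_{ij},\qquad\text{while}\qquad \sum_{i,j}x_{ij}\sigma_{ij}=1 .
\end{equation}

Throughout, $0<\lambda<1$ and
\[
n=N-1,\qquad \kappa=\frac Nn\in(1,2],\qquad L=\log\frac1\lambda,\qquad \ell=\log\frac1{N\lambda},\qquad \psi(t)=e^{-t}-1+t .
\]
The constant $C$ may change from line to line. It is absolute, as are the constants in $O(\cdot)$ and $\asymp$.

\section{Independent Q-learning}\label{Sec:Q}

Dealer $i$ stores values $q_{ij}$, and $Q=(q_{ij})$ collects them all. The Boltzmann rule is
\begin{equation}\label{Eq:Boltz}
x_{ij}=\frac{\delta e^{r_{ij}}}{Z_i},\qquad r_{ij}=\frac{q_{ij}}\lambda,\qquad Z_i=\delta\sum_je^{r_{ij}} .
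\end{equation}
We write $S(Q)$ for the resulting value of \eqref{Eq:S}. After receiving the reward $\pi_i(t)$, a myopic dealer updates only the value of the spread it quoted:
\begin{equation}\label{Eq:update}
q_{ij}(t+1)=q_{ij}(t)+\alpha_t\id_{\{c_i(t)=j\}}\big(\pi_i(t)-q_{ij}(t)\big).
\end{equation}
The rates $\alpha_t\in(0,1]$ are deterministic, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. The initial values are arbitrary and may differ across dealers.

\begin{definition}\label{Def:Fixed}
A fixed point is a vector $q^*$ such that $q^*_j=p_j\sigma_{ij}$ for all $j$ when every dealer uses $q^*$ in \eqref{Eq:Boltz}. Its expected inside spread is denoted by $S_N$.
\end{definition}

This is equation (3.3) of \citet{han2022} with discount factor zero. A positive discount factor adds one constant to all entries of $q^*$, so it changes neither the policy nor $S_N$. Fixed points exist by Brouwer's theorem. We do not need uniqueness, since each statement about $S_N$ holds for every fixed point.

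Along the learning path, we measure trading costs by
\begin{equation}\label{Eq:avg}
\bar s_T=\frac{\sum_{t\le T}\alpha_ts_t}{\sum_{t\le T}\alpha_t}.
\end{equation}
If $\alpha_t$ is non-increasing and $t\alpha_t\to\infty$, all our results also hold for the ordinary time average of $s_t$. Let $\mu_T$ be the empirical measure of $Q(0),\dots,Q(T)$, with the same weights as $\bar s_T$. The next lemma is a standard consequence of stochastic approximation.

\begin{lemma}\label{Lem:Avg}
Almost surely, every limit point of $\bar s_T$ equals $\int S\,d\mu$ for some weak limit point $\mu$ of $\mu_T$. Every such $\mu$ is carried by $\{0\le q_{ij}\le p_j\text{ for all }i,j\}$ and satisfies
\begin{equation}\label{Eq:Balance}
\int\varphi(q_{ij})\,x_{ij}\,(p_j\sigma_{ij}-q_{ij})\,d\mu=0
\end{equation}
for all $i,j$ and all linear combinations $\varphi(q)$ of $1$ and $e^{-q/\lambda}$.
\end{lemma}

\section{Entry at the fixed point}\label{Sec:Fixed}

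Define
\begin{equation}\label{Eq:Phi}
\Phi(N,\lambda)=\lambda N^2\,\psi\Big(\frac{\ell}{N-1}\Big).
\end{equation}

\begin{theorem}\label{Thm:Law}
There are absolute constants $C$ and $\ell_0$ such that the following holds whenever $N\ge2$ and $\ell\ge\ell_0$.
\begin{enumerate}
\item For every tick $\delta$, we have $S_N\ge\big(1-C\frac{\log\ell}{\ell}\big)\Phi(N,\lambda)$.
\item If $\delta\le\lambda$, then also $S_N\le\big(1+C\frac{\log\ell}{\ell}\big)\Phi(N,\lambda)$.
\end{enumerate}
\end{theorem}

The following heuristic explains the formula. To concentrate its quotes on an interval of length about $\lambda$, a Boltzmann dealer needs $Q$-values of about $\lambda L$ there. At a fixed point, $Q$-values are expected profits. Hence each dealer who takes part in tight quoting must earn a rent of order $\lambda L$, and investors pay the sum of these rents. The sum grows with $N$ until $N$ is of order $L$, after which most quotes no longer compete for the order. The spread falls substantially only when the dealers are so numerous that their random quotes alone produce a low minimum.

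\begin{corollary}\label{Cor:Entry}
Let $\lambda\to0$ with $\delta\le\lambda$.
\begin{enumerate}
\item For fixed $N$, we have $S_N=(1+o(1))\frac{N^2}{N-1}\lambda L$.
\item The largest spread is $\sup_{N\ge2}S_N=(\frac12+o(1))\lambda L^2$. It is attained asymptotically whenever $N/L\to\infty$ and $\log N=o(L)$.
\item Fix $\varepsilon\in(0,1)$. For all small $\lambda$,
\begin{align*}
S_N&>S_2\quad\text{for all } 3\le N\le\lambda^{-1}e^{-(1+\varepsilon)\sqrt{8L}},\\
S_N&<S_2\quad\text{for all } N\ge\lambda^{-1}e^{-(1-\varepsilon)\sqrt{8L}}.
\end{align*}
\end{enumerate}
\end{corollary}

The third dealer thus raises the spread by one eighth in the limit, and the worst market is about $L/8$ times as expensive as duopoly. Table \ref{tab:regimes} lists the regimes.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c}
\hline
Number of dealers & Inside spread, to leading order\\ \hline
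$N=o(L)$ & $\frac{N^2}{N-1}\lambda L$\\
$N\sim cL$, $c>0$ & $c^2\psi(1/c)\,\lambda L^2$\\
$N/L\to\infty$, $\log N=o(L)$ & $\frac12\lambda L^2$\\
$N\sim\lambda^{-\beta}$, $0<\beta<1$ & $\frac12(1-\beta)^2\lambda L^2$\\ \hline
\end{tabular}
\caption{Consequences of Theorem \ref{Thm:Law} as $\lambda\to0$ with $\delta\le\lambda$.}\label{tab:regimes}
\end{table}

\section{Entry along the learning path}\label{Sec:Path}

A comparison of fixed points need not describe learners, who could cycle or settle into different roles. This section compares the stochastic processes themselves.

\subsection{Two agents}

Two learners become competitive once the tick is a fixed multiple of $\lambda L$.

\begin{theorem}\label{Thm:Two}
Let $N=2$, $\lambda\le10^{-3}$ and $\delta\ge12\lambda L$. For any initial values, almost surely
\[
\limsup_{t\to\infty}S(Q(t))\le2\delta+\lambda^2,\qquad\text{and hence}\qquad\limsup_{T\to\infty}\bar s_T\le2\delta+\lambda^2 .
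\]
\end{theorem}

Two ticks is the natural benchmark, since $(p_2,p_2)$ is a Nash equilibrium of the duopoly.

\subsection{Many agents}

Many learners cannot do appreciably better for investors than the fixed point.

\begin{theorem}\label{Thm:Many}
There is an absolute constant $\lambda_0>0$ such that the following holds. Let $\lambda\le\lambda_0$, $\delta\le\lambda L^2$ and $\lambda^{-6/7}\le N\le\lambda^{-1}$. For any initial values, almost surely
\[
\liminf_{T\to\infty}\bar s_T\ge S_N-\delta-\lambda .
\]
\end{theorem}

Dividing each reward by its spread leaves a game for market share, whose payoffs sum to one. If every dealer is unlikely to quote low, then the number of low quotes is nearly Poisson, and this game is nearly monotone. We may divide spread by spread because \eqref{Eq:Balance} holds for each coordinate separately. Monotonicity can fail if a few dealers concentrate on low quotes. Such dealers must have unusually large $Q$-values, which contributes an extra term to \eqref{Eq:Balance}. This term is the $4J$ in the next lemma, and it outweighs the failure.

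\begin{lemma}\label{Lem:Var}
Let $I,J:(0,1]\to[0,\infty)$ be non-increasing and integrable, and put $\hat\Gamma=e^{-I}(1-J)_+$. Then
\[
\int_0^1\Big(\frac{\hat\Gamma(z)}{z}+I(z)+4J(z)\Big)dz\ \ge\ 2+\frac14\int_0^1\Big(1-\frac{\hat\Gamma(z)}z\Big)_+^2dz .
\]
\end{lemma}

We can now compare two markets that differ only in the number of dealers.

\begin{corollary}\label{Cor:Ticks}
Let $M=\lfloor1/(12\lambda L)\rfloor$, fix $\beta\in[6/7,1)$, and let $\lambda\to0$. For any initial values, almost surely
\begin{align*}
\limsup_{T\to\infty}\ \bar s_T/\delta&\le2+o(1)&&\text{with } N=2,\\
\liminf_{T\to\infty}\ \bar s_T/\delta&\ge\Big(\frac{(1-\beta)^2}{24}-o(1)\Big)\log M&&\text{with } N=\lceil\lambda^{-\beta}\rceil .
\end{align*}
\end{corollary}

Indeed, $\delta\sim12\lambda L$, $\log M\sim L$ and $\Phi(\lceil\lambda^{-\beta}\rceil,\lambda)\sim\frac12(1-\beta)^2\lambda L^2$. The corollary then follows from Theorems \ref{Thm:Law}(1), \ref{Thm:Two} and \ref{Thm:Many}.

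\section{Discussions and future works}\label{Sec:Dis}

The dealers in this paper have no memory and cannot punish one another. Their rents come from the way they explore, and entry multiplies those rents. The number of quoting firms can therefore be a misleading measure of competition between algorithms.

The results have clear limits. First, the harm from entry is asymptotic and grows logarithmically. The constant in Corollary \ref{Cor:Ticks} is small, and we make no claim about the temperatures and grids used in Han's experiments. Second, for $3\le N<\lambda^{-6/7}$ we compare fixed points only. Third, Theorem \ref{Thm:Many} is a lower bound. It does not assert convergence or exclude even wider spreads. Finally, the results on the learning path assume myopic dealers.

It remains to extend Theorem \ref{Thm:Many} to smaller markets and positive discount factors. Inventory costs, which couple the two sides of the book, are another natural direction.

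\begin{thebibliography}{}

\bibitem[Anderson et~al., 2002]{anderson2002}
Anderson, S.~P., Goeree, J.~K., and Holt, C.~A. (2002).
The logit equilibrium: A perspective on intuitive behavioral anomalies.
{\em Southern Economic Journal}, 69(1):21--47.

\bibitem[Baye and Morgan, 2004]{baye2004}
Baye, M.~R. and Morgan, J. (2004).
Price dispersion in the lab and on the internet: Theory and evidence.
{\em RAND Journal of Economics}, 35(3):449--466.

\bibitem[Bayer et~al., 2019]{bayer2019}
Bayer, R.~C., Dong, C., and Wu, H. (2019).
The impact of the number of sellers on quantal response equilibrium predictions in Bertrand oligopolies.
{\em Journal of Economics and Management Strategy}, 28(4):787--793.

\bibitem[Bena\"im, 1999]{benaim1999}
Bena\"im, M. (1999).
Dynamics of stochastic approximation algorithms.
In {\em S\'eminaire de Probabilit\'es XXXIII}, pages 1--68. Springer.

\bibitem[Calvano et~al., 2020]{calvano2020}
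Calvano, E., Calzolari, G., Denicol\`o, V., and Pastorello, S. (2020).
Artificial intelligence, algorithmic pricing, and collusion.
{\em American Economic Review}, 110(10):3267--3297.

\bibitem[Cont and Xiong, 2024]{cont2024}
Cont, R. and Xiong, W. (2024).
Dynamics of market making algorithms in dealer markets: Learning and tacit collusion.
{\em Mathematical Finance}, 34(2):467--521.

\bibitem[Fox and Shamma, 2013]{fox2013}
Fox, M.~J. and Shamma, J.~S. (2013).
Population games, stable games, and passivity.
{\em Games}, 4(4):561--583.

\bibitem[Gao and Pavel, 2021]{gao2021}
Gao, B. and Pavel, L. (2021).
On passivity, reinforcement learning, and higher order learning in multiagent finite games.
{\em IEEE Transactions on Automatic Control}, 66(1):121--136.

\bibitem[Han, 2022]{han2022}
Han, B. (2022).
Cooperation between independent market makers.
arXiv:2206.05410.

\bibitem[Leslie and Collins, 2005]{leslie2005}
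Leslie, D.~S. and Collins, E.~J. (2005).
Individual Q-learning in normal form games.
{\em SIAM Journal on Control and Optimization}, 44(2):495--514.

\bibitem[Maiti et~al., 2026]{maiti2026}
Maiti, A., Liu, J., Jamieson, K., and Ratliff, L.~J. (2026).
Revisiting the Bertrand paradox via equilibrium analysis of no-regret learners.
arXiv:2602.21620.

\bibitem[McKelvey and Palfrey, 1995]{mckelvey1995}
McKelvey, R.~D. and Palfrey, T.~R. (1995).
Quantal response equilibria for normal form games.
{\em Games and Economic Behavior}, 10(1):6--38.

\bibitem[Onger and Foscari, 2026]{onger2026}
Onger, M. and Foscari, L. (2026).
Equilibria and learning in competitive market making.
arXiv:2610.30891.

\bibitem[Rosenthal, 1980]{rosenthal1980}
Rosenthal, R.~W. (1980).
A model in which an increase in the number of sellers leads to a higher price.
{\em Econometrica}, 48(6):1575--1579.

\bibitem[Xu and Zhao, 2026]{xu2026}
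Xu, Z. and Zhao, W. (2026).
Memoryless algorithmic collusion: Sure to fail, slow to fall.
arXiv:2409.01147, version of August 2026.

\end{thebibliography}

\appendix
\section{Proofs of results}

\subsection{Proof of Lemma \ref{Lem:Avg}}
\begin{proof}
The $Q$-values are bounded, so all $x_{ij}$ are bounded away from zero. Hence $\sum_t\alpha_t\id_{\{c_i(t)=j\}}=\infty$ almost surely. Since the reward from $p_j$ lies in $[0,p_j]$, the distance of $q_{ij}(t)$ from this interval tends to zero.

Let $\Psi'=\varphi$. Taylor's formula and \eqref{Eq:update} give
\[
\Psi(q_{ij}(t+1))-\Psi(q_{ij}(t))=\alpha_t\big[\varphi(q_{ij})x_{ij}(p_j\sigma_{ij}-q_{ij})+m_{t+1}+\epsilon_t\big].
\]
Here $m_{t+1}$ is a bounded martingale difference and $\epsilon_t/\alpha_t$ is bounded. Sum over $t\le T$. The left side stays bounded, while $\sum\alpha_tm_{t+1}$ and $\sum\alpha_t\epsilon_t$ converge almost surely. Dividing by $\sum_{t\le T}\alpha_t$ gives \eqref{Eq:Balance}.

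For ordinary averages, divide by $\alpha_t$ before summing. Summation by parts bounds the left side by a constant times $1/\alpha_T=o(T)$. In both cases, $s_t-S(Q(t))$ is a bounded martingale difference, so its average tends to zero. The first assertion follows by weak compactness.
\end{proof}

\subsection{Estimates for fixed points}

In this subsection and the next, all dealers use a fixed point, and we drop the index $i$. Let $r(p)=r_j$ on the $j$-th cell, $R=\max_jr_j$, and $f=-G'=e^r/Z$. Then $r>0$ and $Z=\int_0^1e^r\ge1$. By \eqref{Eq:share},
\begin{equation}\label{Eq:sandwich}
\lambda r_j=p_j\sigma_j,\qquad G(p_j)^n\le\sigma_j=\frac{G(p_{j-1})^N-G(p_j)^N}{Nx_j}\le G(p_{j-1})^n .
\end{equation}
In particular, $r_j/j$ is non-increasing and is at most $\delta/\lambda$.

\begin{lemma}\label{Lem:Basic}
For every tick,
\begin{align}
&G(p)^n\le\max(\delta,2\lambda R)/p,\label{Eq:tail}\\
&S_N=N\lambda\int_0^1fr\,dp\ \ge\ \max(\delta,\,N\lambda\log Z),\label{Eq:rent}\\
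&e^{R-1}\le1+(Z-1)/\lambda .\label{Eq:peak}
\end{align}
\end{lemma}
\begin{proof}
The bound \eqref{Eq:tail} is trivial for $p<\delta$. Otherwise apply \eqref{Eq:sandwich} at the largest $p_j\le p$, which is at least $p/2$. The identity in \eqref{Eq:rent} is \eqref{Eq:S}. The inequality holds because $s_t\ge\delta$ and $\int fr=\log Z+\int f\log f\ge\log Z$.

For \eqref{Eq:peak}, we may assume $R=r_j\ge1$, so that $p_j\ge\lambda$. Every $k\le j$ with $(j-k)\delta<\lambda$ then has $k\ge1$ and $r_k\ge Rk/j\ge R-1$. These cells have total length at least $\lambda$. Thus $Z-1\ge\lambda(e^{R-1}-1)$.
\end{proof}

\begin{lemma}\label{Lem:Fine}
Let $\delta\le\lambda$. If $\ell$ is large enough, then $n\log Z\le\ell+C\log\ell$. If $N\ge L$, then $S_N\le\delta+C/N$, whatever the value of $\ell$.
\end{lemma}
\begin{proof}
Call $j$ \emph{heavy} if $r_j\ge7$ and $x_j\ge G(p_{j-1})/N$. We show that no index is heavy. If $j$ is heavy, then $j\ge r_j\ge7$ and
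\[
\sigma_j\le G(p_{j-1})^n\int_0^1(1-s/N)^n\,ds=\big(1-(1-1/N)^N\big)G(p_{j-1})^n\le\tfrac34\sigma_{j-1}.
\]
Therefore $r_{j-1}\ge\frac67\cdot\frac43r_j\ge r_j+1$, and $x_{j-1}\ge ex_j\ge G(p_{j-1})/n$. The last inequality is equivalent to $x_{j-1}\ge G(p_{j-2})/N$. So $j-1$ is heavy too, and descending to an index below $7$ gives a contradiction.

Hence $ZG(p_{j-1})\le\kappa ZG(p_j)+e^7\delta$ for every $j$. Given $z\in(0,1)$, let $j$ be the first index with $G(p_j)^n<z$. Then
\begin{equation}\label{Eq:level}
Zz^{1/n}\le\kappa\,\delta\sum_{k>j}e^{r_k}+e^7\delta,\qquad\text{and}\qquad r_k\le p_kz/\lambda\quad\text{for }k>j .
\end{equation}
The choice $z=\lambda/N$ yields
\begin{equation}\label{Eq:crudeZ}
Z\le(N/\lambda)^{1/n}\big(\kappa e^{1/N}+e^7\delta\big).
\end{equation}
If $N\ge L$, this gives $Z\le C$. Since $f\ge1/Z$, we then have $S_N\le\delta+\int G^N\le\delta+Z\int G^Nf\le\delta+C/N$.

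Now let $\ell$ be large, so that $e^7\delta\le1/N$. By \eqref{Eq:crudeZ}, $n\log Z\le\ell+2\log N+C$. This suffices when $N\le\ell$. When $N>\ell$, it gives $Z\le C$, and we use \eqref{Eq:level} again with $z=N\lambda/\ell^2$. Put $t_k=np_{k-1}/Z$. From $G(p)\le1-p/Z$ we get $G(p_{k-1})^n\le e^{-t_k}$. Also $p_k\le C(1+t_k)/N$. Thus
\[
r_k\le C(1+t_k)\min\big(\ell^{-2},e^{\ell-t_k}\big)\qquad\text{for }k>j .
\]
The function of $t_k$ on the right is $O(1/\ell)$, and its integral over $[0,\infty)$ is $O(1)$. The points $t_k$ have spacing $n\delta/Z\le1$, so $\delta\sum_{k>j}r_k=O(1/N)$. Then \eqref{Eq:level} reads $Zz^{1/n}\le1+O(1/N)$, which gives $n\log Z\le\ell+2\log\ell+C$.
\end{proof}

\begin{lemma}\label{Lem:Coarse}
Under the assumptions of Theorem \ref{Thm:Many},
\[
Z-1=O(L^2/N),\qquad e^R=O(L^2e^\ell),\qquad S_N=O(\lambda L^3).
\]
\end{lemma}
\begin{proof}
Let $j$ be the first index with $G(p_j)^n<\lambda/N$. Then $1-G(p_{j-1})\le2L/n$, and $r_k\le1/N$ for $k>j$. Hence
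\begin{equation}\label{Eq:excess}
1-\frac1Z=\sum_kx_k(1-e^{-r_k})\le\frac{2L}n+\frac1N+x_j\min(1,r_j).
\end{equation}
By \eqref{Eq:sandwich} and \eqref{Eq:peak},
\[
Nx_jr_j\le\frac{p_jG(p_{j-1})^n}\lambda\le R+\frac\delta\lambda\le1+L+\log Z+L^2 .
\]
If $x_j\ge1/2$, then $r_j=\log(x_jZ/\delta)\ge1+\log Z$. This contradicts the last display for small $\lambda$. So $x_j<1/2$, and \eqref{Eq:excess} gives $Z\le3$. Then $x_jr_j=O(L^2/N)$, and \eqref{Eq:excess} gives the first claim. The second follows from \eqref{Eq:peak}. Finally, $r\le(1+r)(1-e^{-r})$ and \eqref{Eq:rent} give $S_N\le N\lambda(1+R)(1-1/Z)=O(\lambda L^3)$.
\end{proof}

\subsection{Proof of Theorem \ref{Thm:Law}}
\begin{proof}
Put $b=1/N$ and take $\ell$ large. The function $\psi(t)/t^2=\int_0^1(1-s)e^{-st}ds$ is decreasing, and $\psi(t)\asymp\min(t,t^2)$ for $t>0$. In particular,
\begin{equation}\label{Eq:order}
\Phi\asymp\lambda\ell\min(N,\ell),\qquad\Phi\le\tfrac12\kappa^2\lambda\ell^2\le2\lambda\ell^2 .
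\end{equation}

\emph{Lower bound.} We may assume $S_N\le\Phi$. By \eqref{Eq:rent}, $\delta\le2\lambda\ell^2$ and $N\log Z\le2\ell^2$. Using $Z-1\le Z\log Z$ in \eqref{Eq:peak}, we get $e^{R-1}\le1+2\ell^2e^{\ell^2+\ell}$, so $R\le2\ell^2$. By \eqref{Eq:tail},
\[
G(p)\le(a/p)^{1/n},\qquad\text{where }a=4\lambda\ell^2 .
\]
Set $m=\log(b/a)=\ell-O(\log\ell)>0$ and $g(p)=\kappa\big(\log(b/\max(p,a))\big)_+$. Convexity gives $e^r(r-g)\ge e^r-e^g$, and therefore
\[
\int_0^1fr\ge\int_0^1fg+1-\frac1Z\int_0^1e^g .
\]
Integration by parts gives
\[
\int_0^1fg=\kappa\int_a^b(1-G(p))\frac{dp}p\ge\kappa\int_0^m(1-e^{-s/n})\,ds=N\psi(m/n).
\]
Direct integration gives
\[
\int_0^1e^g=be^{m/n}+nb(e^{m/n}-1)+1-b=e^{m/n}.
\]
Moreover, $1/\kappa=1-b\le\int_b^1e^r=ZG(b)\le Ze^{-m/n}$, so $Z^{-1}\int e^g\le\kappa$. With \eqref{Eq:rent}, we conclude that
\[
S_N\ge\lambda N^2\psi(m/n)-\kappa\lambda\ge(m/\ell)^2\,\Phi-2\lambda .
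\]
By \eqref{Eq:order}, this proves the first part.

\emph{Upper bound.} Let $\delta\le\lambda$. By Lemma \ref{Lem:Fine} and \eqref{Eq:peak}, $R\le\ell+\log Z+O(\log\ell)$. Hence there is an absolute constant $C_1$ such that $\ell_1=\ell+C_1\log\ell$ satisfies
\[
n\log Z\le\ell_1,\qquad R\le\kappa\ell_1 .
\]
Now put $a=\kappa\lambda\ell_1$ and $m=\log(b/a)\in(0,\ell)$. Let $H(p)=G(p_j)$ on the $j$-th cell. By \eqref{Eq:S} and \eqref{Eq:sandwich},
\[
S_N=\delta+\int_0^1H^N,\qquad H\le G,\qquad H(p)^n\le\frac{\lambda r(p)}p\le\frac ap .
\]
We split the integral at $a$ and $b$. The part over $[0,a]$ is at most $a$.

On $[a,b]$, use $H^N\le\lambda r\,(a/p)^{1/n}/p$ and $r\le g+e^{r-g}$, now with $g(p)=\kappa\log(b/p)+C_2\log\ell$ and $C_2=C_1+3$. The term $g$ contributes
\[
\int_a^bg\Big(\frac ap\Big)^{1/n}\frac{dp}p=\int_0^m\big(\kappa(m-s)+C_2\log\ell\big)e^{-s/n}ds\le Nn\,\psi(\ell/n)+C_2\min(n,\ell)\log\ell .
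\]
The other term contributes
\[
\int_a^be^{r-g}\Big(\frac ap\Big)^{1/n}\frac{dp}p=\ell^{-C_2}\Big(\frac ab\Big)^{1/n}N\int_a^be^r\le\ell^{-C_2}\Big(\frac ab\Big)^{1/n}Z\,(N\log Z+1)\le1 .
\]
Here we used $\int_a^be^r\le Z-1+b$, then $Z(a/b)^{1/n}\le\kappa\ell_1\ell^{C_1}$ and $N\log Z\le\kappa\ell_1$.

For the part over $[b,1]$, note that $G(b)^n\le2a/b=2\kappa\ell_1e^{-\ell}$ by \eqref{Eq:tail}. Hence $(ZG(b)^2)^n\le e^{-\ell/2}$. Since $f\ge1/Z$,
\[
\int_b^1G^N\le\frac{ZG(b)^{N+1}}N=ZG(b)^2\cdot bG(b)^n\le2ae^{-\ell/(2n)}=O\big(\lambda\min(N,\ell)\big).
\]
Adding the three parts,
\[
S_N/\lambda\le\kappa\ell+Nn\,\psi(\ell/n)+O\big(\min(N,\ell)\log\ell\big).
\]
Finally, $\kappa\ell=N\psi(\ell/n)+N(1-e^{-\ell/n})\le N\psi(\ell/n)+2\min(N,\ell)$. Thus $S_N\le\Phi+O(\lambda\min(N,\ell)\log\ell)$, and \eqref{Eq:order} completes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{Cor:Entry}}
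\begin{proof}
If $\ell<\ell_0$, then $N\ge L$ and Lemma \ref{Lem:Fine} gives $S_N=O(\lambda)$. If $\ell_0\le\ell\le L^{1/4}$, then Theorem \ref{Thm:Law} gives $S_N=O(\lambda\sqrt L)$. Both bounds are $o(\lambda L)$. For all other $N$, we have $S_N=(1+o(1))\Phi$ uniformly. There are three ranges.
\begin{itemize}
\item If $N\le\sqrt L$, then $\Phi\sim\frac{N^2}{N-1}\lambda L$. The coefficient is $4$ for $N=2$ and at least $9/2$ for $N\ge3$.
\item If $\sqrt L<N\le L^2$, then \eqref{Eq:order} shows that $\Phi/(\lambda L)\to\infty$ and $\Phi\le(\frac12+o(1))\lambda L^2$.
\item If $N>L^2$, or more generally if $N/L\to\infty$, then $\Phi\sim\frac12\lambda\ell^2$.
\end{itemize}
All three claims follow, because $\frac12\ell^2=4L$ exactly when $\ell=\sqrt{8L}$.
\end{proof}

\subsection{Proof of Theorem \ref{Thm:Two}}
\begin{proof}
We use the limit set theorem of \citet[Propositions 4.1 and 4.2, Theorem 5.7]{benaim1999}. It applies to a bounded stochastic approximation with a smooth mean field, bounded martingale noise, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Almost surely, the limit set $\cK$ is compact, and the mean flow maps $\cK$ onto itself. Here the flow is
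\[
\dot r_{ij}=x_{ij}(\rho_{ij}-r_{ij}),\qquad\rho_{ij}=p_j\sigma_{ij}/\lambda .
\]
Suppose a continuous function on $\cK$ strictly decreases along the flow wherever it is positive. Then it is nowhere positive on $\cK$, as one sees by running the flow backward from a maximizer. We use this principle repeatedly.

Since $\sigma_{ij}\ge0$ and $\sigma_{i1}\ge1/2$, the principle gives $r_{ij}\ge0$ and $r_{i1}\ge\delta/(2\lambda)\ge6L$ on $\cK$. Hence
\begin{equation}\label{Eq:small}
x_{ij}\le\lambda^6e^{r_{ij}}\quad\text{on }\cK .
\end{equation}
We show by downward induction on $j\ge3$ that $x_{ij}\le e^8\lambda^3$ on $\cK$ for both dealers. Assume this for all larger indices. Then $G_i(p_j)\le Me^8\lambda^3\le\lambda/10$. Let $k$ denote the rival of $i$. We have
\[
\rho_{ij}\le\frac1{10}+\frac{p_jx_{kj}}{2\lambda},\qquad\rho_{i,j-1}\ge\frac{2p_jx_{kj}}{3\lambda},
\]
so $\rho_{ij}\le\frac1{10}+\frac34\rho_{i,j-1}$. Put $y_{ij}=e^{-r_{ij}}$, which satisfies $\dot y_{ij}=(\delta/Z_i)(r_{ij}-\rho_{ij})$. For $\theta\ge3/4$, we obtain
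\begin{equation}\label{Eq:cone}
\frac d{dt}\big(y_{ij}-\theta y_{i,j-1}\big)\ge\frac\delta{Z_i}\Big(r_{ij}-\theta r_{i,j-1}-\frac1{10}\Big).
\end{equation}
Take $\theta=4/5$. The right side is positive whenever $y_{ij}<\theta y_{i,j-1}$, because $\log(5/4)>1/10$. Thus $y_{ij}\ge\frac45y_{i,j-1}$ on $\cK$. Define
\[
v_i=-\log\Big(y_{ij}-\tfrac34\max(y_{i,j-1},\lambda y_{ij})\Big).
\]
The argument of the logarithm lies in $[y_{ij}/16,\,y_{ij}]$. So $v_i$ is Lipschitz on $\cK$ and $r_{ij}\le v_i\le r_{ij}+3$.

Suppose $v_i\ge3L+8$, so that $r_{ij}\ge3L+5$. At almost every such time, one of two cases applies.
\begin{itemize}
\item If $y_{i,j-1}\ge\lambda y_{ij}$, then $r_{i,j-1}\le r_{ij}+L$. The right side of \eqref{Eq:cone} with $\theta=3/4$ is at least $\delta/Z_i$. Hence $\dot v_i\le-x_{ij}$.
\item If $y_{i,j-1}<\lambda y_{ij}$, then $x_{ij}\le\lambda$ and $\dot v_i=\dot r_{ij}\le x_{ij}\big(x_{kj}/(2\lambda)-2\big)$.
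\end{itemize}
In both cases, $\dot v_i\le-x_{ij}+x_{kj}/2$. If also $v_k\le3L+8$, then $x_{kj}\le e^8\lambda^3\le\lambda$ by \eqref{Eq:small}, and $\dot v_i\le-x_{ij}$. It follows that $\sum_{i=1}^2(v_i-3L-8)_+$ strictly decreases wherever it is positive. It therefore vanishes on $\cK$, and \eqref{Eq:small} completes the induction.

If $M\le2$, the theorem is trivial. Otherwise $G_i(p_2)\le\lambda/10$ on $\cK$, and \eqref{Eq:S} gives $S\le2\delta+\lambda^2$ there. The bound on $\bar s_T$ follows from Lemma \ref{Lem:Avg}.
\end{proof}

\subsection{Proof of Lemma \ref{Lem:Var}}
\begin{proof}
Replacing $J$ by $\min(J,1)$ lowers the left side and leaves $\hat\Gamma$ unchanged. A non-increasing function with values in $[0,1]$ is, almost everywhere, a mixture of indicators $\id_{\{z<z_0\}}$ with $z_0\in[0,1]$. For such $J$, the left side is affine in $J$ and the right side is convex. So it suffices to treat one indicator.

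Put $D(z)=I(z)+\log z$. For $z>z_0$, the integrand on the left is $\psi(D)+1-\log z$. For $z<z_0$, it is at least $I(z_0)+4$. Since $\int_{z_0}^1(1-\log z)\,dz=2-2z_0+z_0\log z_0$, the left side is at least
\[
2+\int_{z_0}^1\psi(D)\,dz+z_0\big(D(z_0)+2\big),
\]
where the last term is absent if $z_0=0$. We claim that
\[
\frac12\int_{z_0}^1\psi(D)\,dz+z_0D(z_0)\ge-\frac74z_0 .
\]
If $z_0>1/2$, this follows from $D(z_0)\ge-\log2$. Otherwise $D(z_0)\ge D(z)-\log2$ for $z\in[z_0,2z_0]$. Average this inequality over $z$, and use $\frac12\psi(D)+D\ge1-\frac32\log3$. The claim follows since $1-\frac32\log3-\log2>-\frac74$.

Thus the left side in the lemma is at least $2+\frac12\int_{z_0}^1\psi(D)\,dz+\frac14z_0$. The inequality $\psi(D)\ge\frac12(1-e^{-D})_+^2$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{Thm:Many}}
\begin{proof}
Stars denote quantities at the fixed point, and $R=\max_jr_j^*$. Let $\av{\cdot}$ denote integration against a measure $\mu$ from Lemma \ref{Lem:Avg}. We must show that $\av S\ge S_N-\delta-\lambda$, so we may assume $\av S\le S_N$. Note that $Z_i\ge1$ on the support of $\mu$.

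\emph{Step 1: the normalizations are close to one.} Summing \eqref{Eq:Balance} with $\varphi=1$ and using \eqref{Eq:S},
\[
\av S=\lambda\sum_{i,j}\av{x_{ij}r_{ij}}\ge\lambda\sum_i\av{\log Z_i}.
\]
Put $\zeta_i=Z^*/Z_i$ and $\zeta=\frac1N\sum_i\zeta_i$. Since $|\zeta_i-1|\le Z^*-1+\log Z_i$, Lemma \ref{Lem:Coarse} gives
\begin{equation}\label{Eq:zeta}
\av{|\zeta-1|}=O(L^3/N).
\end{equation}

\emph{Step 2: comparison with the fixed point.} Let $d_{ij}=r_{ij}-r_j^*$. Then $x_{ij}e^{-d_{ij}}=\zeta_ix_j^*$ and $q_{ij}/p_j-\sigma_j^*=\sigma_j^*d_{ij}/r_j^*$. Apply \eqref{Eq:Balance} with $\varphi(q)=(1-e^{(q_j^*-q)/\lambda})/p_j$ to obtain
\begin{equation}\label{Eq:passive}
\av{(x_{ij}-\zeta_ix_j^*)(\sigma_{ij}-\sigma_j^*)}=\av{x_{ij}\sigma_j^*\,\frac{d_{ij}(1-e^{-d_{ij}})}{r_j^*}} .
\end{equation}
Call the pair $(i,j)$ \emph{exceptional} at $Q$ if $d_{ij}>3R+1$, and \emph{ordinary} otherwise. The fraction in \eqref{Eq:passive} is always non-negative, and it is at least $3$ for exceptional pairs. Define
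\[
A=N\int_0^1\Gamma f^*\,dp,\qquad B=\sum_{i,j}x_{ij}\sigma_j^*\big(1+3\cdot\id_{\{(i,j)\text{ exceptional}\}}\big).
\]
By \eqref{Eq:share} and \eqref{Eq:S},
\[
\sum_{i,j}x_{ij}\sigma_{ij}=1,\qquad\sum_jx_j^*\sigma_j^*=\frac1N,\qquad\sum_jx_j^*\sigma_{ij}\ge\frac AN .
\]
Summing \eqref{Eq:passive} over $i,j$ therefore yields $\av{B-1+\zeta(A-1)}\le0$. Replacing $A$ by $\min(A,3)$ and using $B\ge0$, we get
\begin{equation}\label{Eq:AB}
\av{\min(A+B-2,\,1)}\le\av{B+\min(A,3)-2}\le2\av{|\zeta-1|}.
\end{equation}

\emph{Step 3: a pointwise bound.} Fix $Q$ in the support of $\mu$. Change variables to $z=G^*(p)^n$, a decreasing bijection of $[0,1]$ with inverse $p(z)$. Let $I_i(z)$ be the probability that dealer $i$'s point is at most $p(z)$ and lies in an ordinary cell. Define $J_i(z)$ in the same way for exceptional cells. Put $I=\sum_iI_i$ and $J=\sum_iJ_i$. Both are non-increasing. Since $\sigma_j^*$ is the average of $z$ over the $j$-th cell, Fubini's theorem gives the first of the identities
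\[
B=\int_0^1(I+4J)\,dz,\qquad A=\kappa\int_0^1z^{1/n}\,\frac\Gamma z\,dz,\qquad\Gamma=\prod_i(1-I_i-J_i).
\]
The other two follow from the definitions.

Let $\eta=C_3e^{3\ell}L^7/N$, where $C_3$ is a large absolute constant. Our assumptions give $e^\ell\le\lambda^{-1/7}$, so $\eta\to0$ as $\lambda\to0$. For $z\ge1/N$, we have $1-z^{1/n}\le L/n\le\eta$. Ordinary pairs satisfy $x_{ij}\le e^{3R+1}Z^*x_j^*$. Hence, by Lemma \ref{Lem:Coarse},
\[
I_i(z)\le e^{3R+1}Z^*(1-z^{1/n})\le\eta\qquad\text{for }z\ge1/N .
\]
Set $\hat I=I/(1-\eta)$ and $\hat J=J/(1-\eta)+\id_{\{z<1/N\}}$. For $z\ge1/N$,
\[
\Gamma=\prod_i(1-I_i)\prod_i\Big(1-\frac{J_i}{1-I_i}\Big)\ge e^{-\hat I}(1-\hat J)_+=:\hat\Gamma .
\]
For $z<1/N$, the same inequality holds because $\hat\Gamma=0$. Consequently,
\[
A+B\ge(1-\eta)\int_0^1\Big(\frac{\hat\Gamma}z+\hat I+4\hat J\Big)dz-\frac4N .
\]
Put $\cE=\int_0^1(1-\Gamma/z)_+^2\,dz\in[0,1]$. Lemma \ref{Lem:Var} and $\hat\Gamma\le\Gamma$ give $A+B-2\ge\frac14\cE-4\eta$. With \eqref{Eq:zeta} and \eqref{Eq:AB}, this proves
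\begin{equation}\label{Eq:E}
\av\cE=O(\eta).
\end{equation}

\emph{Step 4: return to spreads.} By \eqref{Eq:S}, $S\ge\int_0^1\Gamma\,dp$ and $S_N\le\delta+\int_0^1z\,dp$. Also $|dz/dp|=n(G^*)^{n-1}f^*\ge nz/Z^*$. Therefore
\[
S_N-S\le\delta+\int_0^1(z-\Gamma)_+\,dp\le\delta+\frac{Z^*}n\int_0^1\Big(1-\frac\Gamma z\Big)_+dz\le\delta+\frac{Z^*}n\sqrt{\cE}.
\]
Integrate against $\mu$, and use \eqref{Eq:E} and $1/N=\lambda e^\ell$. This gives
\[
S_N-\av S\le\delta+C\lambda\Big(\frac{e^{5\ell}L^7}N\Big)^{1/2}\le\delta+C\lambda\,\lambda^{1/14}L^{7/2}\le\delta+\lambda
\]
for small $\lambda$, as required.
\end{proof}

\end{document}
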